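# A Short Proof of Consistency for $k_n$-Nearest Neighbor Estimators of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mnatsakanov, Misra, Li, and Harner stated that the $k_n$-nearest neighbor estimator of the entropy of a density $f$ on $\mathbb{R}^p$ is asymptotically unbiased and $L_2$-consistent under logarithmic moment conditions, when $k_n\to\infty$ and $k_n/\sqrt n\to0$. We give a short proof of both statements. It rests on two elementary tail inequalities and needs no normal approximation, covariance calculation, or maximal function. The same proof gives $L_q$-consistency, $1\le q<\infty$, whenever $\log f(X)$ and $\log^+\|X\|$ have finite $q$th moments, $k_n\to\infty$, and $k_n/n\to0$.

**Key words:** entropy estimator, $k_n$-nearest neighbor, consistency, packing.

**2000 Mathematics Subject Classification:** primary 62G05; secondary 94A17.

## 1. INTRODUCTION AND PRELIMINARIES

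In applications such as the study of molecular conformations, entropy has to be estimated from a multivariate sample whose density has no convenient parametric form. Nearest neighbor estimators suit this task because they use only the distances between observations. It is therefore useful to have a simple proof that they work without smoothness or boundedness of the density.

Let $X,X_1,X_2,\dots$ be independent random vectors with a common density $f$ on $\mathbb{R}^p$. The entropy of $f$ is
$$H(f)=\mathbf{E}\big(-\log f(X)\big).$$
Write $N_x(r)$ for the closed Euclidean ball with center $x$ and radius $r$, and $V(r)=c_pr^p$ for its volume. For $1\le k=k_n\le n-1$, let $R_i$ be the $k$th smallest of the distances $\|X_i-X_j\|$, $j\le n$, $j\ne i$. Almost surely $R_i>0$. Here and below, dependence on $n$ is often left out of the notation. The estimator under study is
$$\hat G_n=\frac1n\sum_{i=1}^n\log\frac{nV(R_i)}{e^{\psi(k)}},\tag{1}$$
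where $\psi=\Gamma'/\Gamma$. It goes back to Kozachenko and Leonenko [1] for $k=1$, and to Singh *et al.* [2] and Goria *et al.* [3] for fixed $k$.

Mnatsakanov *et al.* [4] considered $k_n\to\infty$ with $k_n/\sqrt n\to0$. They assumed that, for some $\varepsilon>0$,
$$\mathbf{E}|\log f(X)|^{q+\varepsilon}<\infty\qquad\text{and}\qquad\mathbf{E}\big|\log\|X_1-X_2\|\big|^{q+\varepsilon}<\infty.\tag{2}$$
Their Theorem 2.1 asserts that $\mathbf{E}\hat G_n\to H(f)$ if (2) holds with $q=1$. Their Theorem 2.2 asserts that $\hat G_n\to H(f)$ in $L_2$ if (2) holds with $q=2$. The argument in [4] finds the limit laws of one summand and of a pair of summands by normal approximation, and then passes to moments and covariances.

The passage to moments is the difficult step. The Appendix of [4] bounds a conditional moment given $X_1=x$, but the bounds (38) and (41) obtained there depend on $x$, as does the sample size from which they hold. The unconditional bounds in (18) and (22) of [4] are not derived.

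Bulinski and Dimitrov [5, 6] proved asymptotic unbiasedness and $L_2$-consistency for fixed $k$, under integrability conditions on local maximal and minimal functions of $f$. Berrett *et al.* [7] allow $k$ to grow and obtain efficiency results for smooth densities.

The closest work, and the shortest argument we know under moment conditions alone, is that of Devroye and Györfi [8], which builds on Biau and Devroye [9]. For $k=1$ and finite $H(f)$, they show that $L_1$-consistency is equivalent to $\mathbf{E}\log^+\|X\|<\infty$. They split the estimator into a distribution-free part and a part involving averages of $f$ over the random nearest neighbor balls. The two parts are analyzed separately, the second through the Hardy–Littlewood maximal function and a corresponding minimal function.

We work directly with
$$W_i=\frac{nV(R_i)}{k},$$
the reciprocal of the density estimate of Loftsgaarden and Quesenberry [10] at $X_i$. Put
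$$\Delta_i=\log W_i+\log f(X_i),\qquad \bar H_n=-\frac1n\sum_{i=1}^n\log f(X_i).$$
Then
$$\hat G_n=\bar H_n+\frac1n\sum_{i=1}^n\Delta_i+\big(\log k-\psi(k)\big).\tag{3}$$
The first term is a mean of independent variables, and the last tends to zero as $k\to\infty$. The $\Delta_i$ are identically distributed, so it is enough to show that $\Delta_1\to0$ in $L_q$. Their dependence plays no role.

To do this we bound the two tails of $W_1$ without conditioning on $X_1$. One bound follows from Fubini's theorem and the other from comparing volumes. No estimate uniform over radii is required, which is why maximal functions do not appear.

We shall use two standard facts about the averages $f_r(x)=V(r)^{-1}\int_{N_x(r)}f(y)\,dy$:
$$\int_{\mathbb{R}^p}f_r(x)\,dx=1,\qquad\qquad\lim_{r\downarrow0}f_r(x)=f(x)\quad\text{for almost all }x.\tag{4}$$
The first follows from Fubini's theorem. The second is Lebesgue's differentiation theorem, which is also used in [4–6, 8].

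For $s>0$, define $r(s)$ by $V(r(s))=sk/n$, and let $K_s$ be the number of points among $X_2,\dots,X_n$ that lie in $N_{X_1}(r(s))$. Given $X_1=x$, the count $K_s$ is binomial, and
$$\{W_1\le s\}=\{K_s\ge k\},\qquad\qquad\mathbf{E}\Big(\frac{K_s}{k}\,\Big|\,X_1=x\Big)=\frac{n-1}{n}\,s\,f_{r(s)}(x).\tag{5}$$

**Remark 1.** Several ingredients are known. The representation (5) is used in [4], and Lemma 2.1 below is the classical pointwise consistency of the nearest neighbor density estimate (see [9, 10]). Packing balls of half the neighbor distance is a known way to bound sums of powers of such distances in a bounded set; see [9] and Liitiäinen *et al.* [11]. For fixed $k$, Penrose and Yukich [12] bound moments of neighbor distances for unbounded supports by a decomposition into annuli, and treat small distances when $f$ is bounded. Our contribution is the pair of inequalities in Lemma 2.2, valid for every density and all $k\le n/2$, and the short proof that results.

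**Remark 2.** As in [4], the limit theorems below require $k_n\to\infty$. They do not contain the results for fixed $k$ in [5, 6, 8].

## 2. ASYMPTOTIC UNBIASEDNESS AND CONSISTENCY

The first lemma is standard, and we include its proof for completeness.

**Lemma 2.1.** *If $k_n\to\infty$ and $k_n/n\to0$, then $\Delta_1\to0$ in probability.*

**Proof.** Fix $x$ such that $0<f(x)<\infty$ and the limit in (4) holds, and condition on $X_1=x$. For each $s>0$ we have $r(s)\to0$, so by (5) the mean of $K_s/k$ tends to $sf(x)$. Since $K_s$ is binomial, the variance of $K_s/k$ is at most its mean divided by $k$, and so tends to zero. By Chebyshev's inequality and (5),
$$\mathbf{P}(W_1\le s\mid X_1=x)\to\begin{cases}0,&sf(x)<1,\\ 1,&sf(x)>1.\end{cases}$$
Taking $s=e^{\pm u}/f(x)$ gives $\mathbf{P}(|\Delta_1|>u\mid X_1=x)\to0$ for every $u>0$. Now integrate against $f(x)\,dx$ and use bounded convergence. □

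The second lemma is proved in the Appendix.

**Lemma 2.2.** *For every density $f$, all $1\le k\le n/2$, and all $s,t>0$,*

(i) $\ \mathbf{P}(W_1\le s)\le\mathbf{P}(f(X)>t)+st$;

(ii) $\ \mathbf{P}(W_1>s)\le3\,\mathbf{P}(\|X\|>t)+V(4t)/s$.

We can now prove asymptotic unbiasedness, together with the stronger fact needed for consistency.

**Theorem 2.1.** *Suppose that, for some $1\le q<\infty$,*
$$\mathbf{E}|\log f(X)|^q<\infty\qquad\text{and}\qquad\mathbf{E}\big(\log^+\|X\|\big)^q<\infty.\tag{6}$$
*If $k_n\to\infty$ and $k_n/n\to0$, then $\mathbf{E}|\Delta_1|^q\to0$ and $\mathbf{E}\hat G_n\to H(f)$.*

**Proof.** Let $n$ be so large that $k\le n/2$, and let $u>0$. If $|\Delta_1|>(p+2)u$, then at least one of the following holds:
$$|\log f(X_1)|>u,\qquad W_1\le e^{-2u},\qquad W_1>e^{(p+1)u}.$$
Applying Lemma 2.2 with $t=e^u$ to the last two events gives
$$\mathbf{P}\big(|\Delta_1|>(p+2)u\big)\le2\,\mathbf{P}\big(|\log f(X)|>u\big)+3\,\mathbf{P}\big(\log\|X\|>u\big)+(1+4^pc_p)e^{-u}.$$
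The right-hand side does not depend on $n$, and by (6) it is integrable against $qu^{q-1}du$ on $(0,\infty)$. The left-hand side tends to zero for each $u$ by Lemma 2.1. Dominated convergence therefore yields
$$\mathbf{E}|\Delta_1|^q=(p+2)^q\int_0^\infty qu^{q-1}\,\mathbf{P}\big(|\Delta_1|>(p+2)u\big)\,du\to0.$$
Taking expectations in (3), we get $\mathbf{E}\hat G_n-H(f)=\mathbf{E}\Delta_1+\log k-\psi(k)\to0$. □

Consistency needs no further estimate.

**Theorem 2.2.** *Suppose that (6) holds for some $1\le q<\infty$. If $k_n\to\infty$ and $k_n/n\to0$, then $\hat G_n\to H(f)$ in $L_q$.*

**Proof.** By (3) and Minkowski's inequality,
$$\|\hat G_n-H(f)\|_{L_q}\le\|\bar H_n-H(f)\|_{L_q}+\|\Delta_1\|_{L_q}+|\log k-\psi(k)|.$$
The first term tends to zero by the law of large numbers in $L_q$: means of independent copies of a variable in $L_q$ converge in $L_q$ to its expectation. (For $q=2$, the square of this term is $\operatorname{Var}(\log f(X))/n$.) The second term tends to zero by Theorem 2.1, and the third because $k\to\infty$. □

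It remains to check that the hypotheses of [4] imply ours.

**Corollary 2.1** (Theorems 2.1 and 2.2 of [4]). *Let $k_n\to\infty$ and $k_n/\sqrt n\to0$. If (2) holds with $q=1$, then $\mathbf{E}\hat G_n\to H(f)$. If (2) holds with $q=2$, then $\hat G_n\to H(f)$ in $L_2$.*

**Proof.** The first condition in (2) implies the first condition in (6). By the second condition in (2) and Fubini's theorem, $\mathbf{E}\big|\log\|X-a\|\big|^{q+\varepsilon}<\infty$ for some $a\in\mathbb{R}^p$. Since
$$\log^+\|X\|\le\log2+\log^+\|a\|+\log^+\|X-a\|,$$
the second condition in (6) holds as well. Apply Theorems 2.1 and 2.2. □

**Remark 3.** The condition on $\|X\|$ in Theorem 2.2 is necessary. The argument is adapted from the case $k=q=1$ in [8]. Fix $n$ and $k$. Choose $0<\delta\le L$ so that, with positive probability, $X_2,\dots,X_n$ lie in $N_0(L)$ at mutual distances at least $\delta$. This event is independent of $X_1$. If it occurs and $\|X_1\|\ge2L$, then $R_1\ge\|X_1\|/2$ and $R_i\ge\delta$ for all $i$. Hence $\hat G_n\ge(p/n)\log\|X_1\|-C$ for a nonrandom $C$. Thus $\mathbf{E}(\log^+\|X\|)^q=\infty$ forces $\mathbf{E}|\hat G_n|^q=\infty$ for every $n\ge2$.

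## APPENDIX

**Proof of Lemma 2.2 (i).** By (5), Markov's inequality, and the first identity in (4),
$$\mathbf{P}\big(W_1\le s,\ f(X_1)\le t\big)\le\int_{\{f\le t\}}s\,f_{r(s)}(x)\,f(x)\,dx\le st.$$
Adding $\mathbf{P}(f(X_1)>t)$ gives (i). □

**Proof of Lemma 2.2 (ii).** Let $U_i$ be the open ball with center $X_i$ and radius $R_i/2$. *No point lies in more than $k$ of these balls.* Indeed, among the balls containing a given point, let $U_i$ have the largest radius. The center $X_j$ of any other such ball satisfies $\|X_i-X_j\|<R_i/2+R_j/2\le R_i$. By the definition of $R_i$, at most $k-1$ indices $j\ne i$ have this property.

Let $A$ be the event that more than $k$ of the points $X_1,\dots,X_n$ lie in $N_0(t)$. If $A$ fails, at least $n-k\ge n/2$ points lie outside $N_0(t)$. By Markov's inequality,
$$\mathbf{P}(A^c)\le2\,\mathbf{P}(\|X\|>t).\tag{7}$$

On $A$, each $X_i\in N_0(t)$ has $R_i\le2t$, so that $U_i\subset N_0(2t)$. These balls cover $N_0(2t)$ at most $k$ times, and therefore
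$$\sum_{i:\,\|X_i\|\le t}V(R_i/2)\le kV(2t),\qquad\text{that is,}\qquad\frac1n\sum_{i:\,\|X_i\|\le t}W_i\le V(4t).$$
The event $A$ is invariant under permutations of the sample. Multiplying by its indicator and taking expectations thus gives
$$\mathbf{E}\big(W_1\,\mathbf{1}_{A\cap\{\|X_1\|\le t\}}\big)\le V(4t).$$
By Markov's inequality once more,
$$\mathbf{P}(W_1>s)\le\mathbf{P}(A^c)+\mathbf{P}(\|X_1\|>t)+V(4t)/s.$$
Together with (7), this proves (ii). □
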